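# SOFARI Revisited: An Elementary Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning, a sparse singular value decomposition (SVD) of the coefficient matrix describes how a few latent factors link features to responses. The SOFARI procedure of Zheng, Zhou, Fan and Lv supplies debiased estimators of the latent left factor vectors. The existing proof of their asymptotic normality uses Taylor expansions on the Stiefel manifold and a long chain of lemmas. We give a direct proof based on one algebraic cancellation and one lemma of elementary norm bounds. It treats all ranks and both variants of the procedure together, and it recovers the original Gaussian term, remainder rate and probability bound. It also identifies two bias terms that the original statements omit. The first is always asymptotically negligible, while the second affects only the variant for weakly orthogonal factors. Examples show that neither can be dropped.

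## 1 Introduction

Learning several tasks from a common set of features is often formulated as the multi-response regression

$$Y=XC^*+E, \tag{1}$$

with responses $Y\in\mathbb R^{n\times q}$, a nonrandom design $X\in\mathbb R^{n\times p}$, unknown coefficients $C^*\in\mathbb R^{p\times q}$ and noise $E$. When $p$ and $q$ are large, it is natural to suppose that $C^*$ has low rank and sparse singular vectors. The SOFAR method of Uematsu et al. (2019) estimates these vectors while keeping them exactly orthogonal.

Penalized estimates must be debiased before they yield confidence intervals. For a single response, this was done by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Janková and van de Geer (2021) treated the leading sparse principal component. For model (1), Zheng, Zhou, Fan and Lv (2025), cited below as ZZFL, adapted the orthogonal scores of Chernozhukov et al. (2018) to the SVD constraints. Their main theorem (ZZFL Theorem 1) is a Gaussian expansion for each debiased left factor vector under strongly orthogonal factors. ZZFL Theorem 4 is its counterpart under weakly orthogonal factors.

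The proof of ZZFL Theorem 1 evaluates the score at the true nuisance parameters and then moves along a geodesic to the estimated ones. It treats rank two before general rank and uses sixteen lemmas, besides facts from Riemannian geometry. Nine more lemmas serve ZZFL Theorem 4. The sequel on right factor vectors (Zheng, Zhou and Lv, 2025) also uses geodesic expansions. We know of no other proof.

Here we substitute the model directly into the estimator. The two correction matrices of SOFARI can be written through a single symmetric resolvent, after which the first-order effect of the initial error cancels in one line. The only geometric fact needed is that $v^T\tilde v=1-\|\tilde v-v\|^2/2$ for unit vectors. The estimators, and hence the choice of corrections that makes the cancellation possible, are due to ZZFL. The bound on the error from the approximate inverse is the usual one for the debiased Lasso. The cancellation is of the kind familiar from Newton refinement of eigenvectors (Dongarra et al., 1983; Ogita and Aishima, 2018).

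Our conclusions differ from the printed ones in two respects, and both differences are necessary. First, there is a deterministic bias. It is $o(n^{-1/2})$, so the asymptotic normality in ZZFL Theorem 1 holds in full, but it need not obey the printed rate. Second, ZZFL Theorem 4 is false as printed for layers after the first, because the deflated layers leave a first-order term. We compute both terms and prove the claimed rate for what remains. This determines exactly when the printed bounds hold.

Section 2 recalls the estimators, and Section 3 states the conditions and theorems. Section 4 gives the examples that force the corrections, and Section 5 discusses two by-products. All proofs are in the Supplementary Material below, and they use no result of ZZFL.

## 2 High-dimensional debiased estimators

Write the SVD as $C^*=L^*D^*V^{*T}$, with known rank $r\ge2$, singular values $d_1^*>\dots>d_r^*>0$ and singular vectors $l_i^*,v_i^*$. The targets are the columns $u_k^*=d_k^*l_k^*$ of $U^*=L^*D^*$. For an index set $J$, let $U_J^*$ and $V_J^*$ consist of the columns in $J$, and put $C_J^*=U_J^*V_J^{*T}$. The subscript $<k$ stands for $\{1,\dots,k-1\}$.

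A tilde in place of a star denotes the same quantity computed from an initial estimate with SVD $\tilde C=\tilde L\tilde D\tilde V^T$. Let $\Sigma=X^TX/n$, and let $\Theta$ be an approximate inverse of $\Sigma$ computed from $X$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides constants that do not depend on $n$.

### 2.1 SOFARI$_s$ under strongly orthogonal factors

Fix a layer $k$ and take $J=\{j:j\ne k\}$. Set

$$z_k^*=u_k^{*T}\Sigma u_k^*,\qquad M_k^*=-\Sigma C_J^*/z_k^*,\qquad W_k^*=\Theta\big\{I+\Sigma U_J^*(z_k^*I-U_J^{*T}\Sigma U_J^*)^{-1}U_J^{*T}\big\}. \tag{2}$$

With the derivatives of the least-squares loss written out, the SOFARI$_s$ estimator is

$$\hat u_k=\tilde u_k+\tilde W_k\big\{(n^{-1}X^TY\tilde v_k-\Sigma\tilde u_k)-\tilde M_k(n^{-1}Y^TX\tilde u_k-\tilde z_k\tilde v_k)\big\}. \tag{3}$$

Correlation between the factors causes what ZZFL call the intrinsic bias. Its contribution to $\hat u_k$ will turn out to be the nonrandom vector

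$$b_k=U_J^*(z_k^*I-U_J^{*T}\Sigma U_J^*)^{-1}U_J^{*T}\Sigma u_k^*. \tag{4}$$

### 2.2 SOFARI under weakly orthogonal factors

The second variant subtracts $X\tilde C_{<k}$ from $Y$ and takes $J=\{j:j>k\}$. The subtraction does not change (3), since orthonormality of $\tilde V$ gives $\tilde C_{<k}\tilde v_k=0$ and $\tilde M_k\tilde C_{<k}^T=0$. Thus (2)–(4) describe both variants, which differ only in $J$. For empty $J$ we have $M_k^*=0$, $W_k^*=\Theta$ and $b_k=0$.

## 3 Asymptotic properties of SOFARI

### 3.1 Technical conditions

Let $s_0=r+\|U^*\|_0+\|V^*\|_0$, $\lambda=\{\log(pq)/n\}^{1/2}$ and $\omega_{ij}=l_i^{*T}\Sigma l_j^*$. For a constant $\delta>0$, put

$$\eta_n=1+\delta^{-1/2}\Big\{\sum_{j=1}^r(d_1^*/d_j^*)^2\Big\}^{1/2},\qquad \gamma_n=s_0^{1/2}\eta_n^2\lambda .$$

The definitions and conditions are those of ZZFL and carry the same numbers.

**Definition 1** (Approximate inverse). We require $\|I-\Theta\Sigma\|_{\max}\lesssim\{(\log p)/n\}^{1/2}$. Each row of $\Theta$ has bounded Euclidean norm and at most $s_{\max}$ nonzero entries.

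**Definition 2** (Initial estimates). With probability at least $1-\theta'_{n,p,q}$, where $\theta'_{n,p,q}\to0$, we require

$$\|\tilde D-D^*\|_F+\|\tilde U-U^*\|_F+\|\tilde V\tilde D-V^*D^*\|_F\lesssim\gamma_n,$$

$$\|\tilde D-D^*\|_0+\|\tilde U-U^*\|_0+\|\tilde V\tilde D-V^*D^*\|_0\le\{1+o(1)\}s_0 .$$

**Condition 1.** The rows of $E$ are independent $N(0,\Sigma_e)$ vectors, and $\|\Sigma_e\|\lesssim1$.

**Condition 2.** For some $s\ge\max\{s_{\max},3s_0\}$ and positive constants $\rho_l,\rho_u$, every $s$-sparse unit vector $x$ satisfies $\rho_l\le x^T\Sigma x\le\rho_u$.

**Condition 3.** For a constant $\delta_1>1-\rho_l/\rho_u$, we have $d_{i+1}^{*2}\le(1-\delta_1)d_i^{*2}$ for all $i<r$. Also $r\gamma_n=o(d_r^*)$.

**Condition 4** (Strong orthogonality). The $d_i^*$ are bounded away from zero and infinity, and $\sum_{j\ne i}|\omega_{ij}|=o(n^{-1/2})$ for each $i$.

**Condition 5** (Weak orthogonality). For each $i<r$, we have $\sum_{j>i}(d_j^{*2}/d_i^*)|\omega_{ij}|=o(n^{-1/2})$.

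Condition 4 implies Condition 5. The layer $k$ is fixed, although it may grow with $n$ if Condition 5 holds uniformly over $i\le k$.

ZZFL display Condition 2 with $\|\Sigma x\|$ in place of $x^T\Sigma x$. They describe it as a sparse eigenvalue bound and use it in the form above, for instance in proving their Lemmas 6 and 7. Example 3 shows that under the displayed form alone, $W_k^*$ need not exist.

### 3.2 Asymptotic theory of SOFARI$_s$

For any constant $c_0>\sqrt2$, define

$$\kappa_n=\max\{s_{\max}^{1/2},s_0^{1/2},\eta_n^2\}\,\frac{s_0\eta_n^2\log(pq)}{\sqrt n},\qquad \theta_{n,p,q}=\theta'_{n,p,q}+2(pq)^{1-c_0^2/2}.$$

Let $\mathcal A$ be the set of unit vectors in $\mathbb R^p$ with at most $m$ nonzero entries.

**Theorem 1** (Inference on $u_k^*$, strong orthogonality). *Let $J=\{j:j\neq k\}$. Suppose that Definitions 1–2 and Conditions 1–4 are satisfied and that $m^{1/2}\kappa_n=o(1)$. Then for every $a\in\mathcal A$,*

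$$\sqrt n\,a^T(\hat u_k-u_k^*)=h_k+t_k,\qquad h_k=\frac{a^TW_k^*(X^TEv_k^*-M_k^*E^TXu_k^*)}{\sqrt n}\sim N(0,\nu_k^2), \tag{5}$$

*where*

$$\nu_k^2=a^TW_k^*\big(z_k^*M_k^*\Sigma_eM_k^{*T}+v_k^{*T}\Sigma_ev_k^*\,\Sigma-2\Sigma u_k^*v_k^{*T}\Sigma_eM_k^{*T}\big)W_k^{*T}a. \tag{6}$$

*For large $n$, with probability at least $1-\theta_{n,p,q}$ and simultaneously over $a\in\mathcal A$,*

$$|t_k-\sqrt n\,a^Tb_k|\lesssim m^{1/2}\kappa_n. \tag{7}$$

*Moreover $\sqrt n\|b_k\|=o(1)$, so $t_k=o_p(1)$.*

ZZFL Theorem 1 states (7) without $b_k$. The argument there bounds the intrinsic bias by $o(m^{1/2})$ on this scale (their Lemma 16) and omits it when the errors are added. Theorem 1 implies the bound $O(m^{1/2}\kappa_n)+o(m^{1/2})$ which that argument yields, and it gives $t_k=o_p(1)$ even when $m\to\infty$.

By (7), the printed rate holds if and only if $\sqrt n\,a^Tb_k=O(m^{1/2}\kappa_n)$. This is so for exactly orthogonal factors, but Example 1 shows that it can fail.

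### 3.3 Asymptotic theory of SOFARI

**Theorem 2** (Inference on $u_k^*$, weak orthogonality). *Let $J=\{j:j>k\}$. Suppose that Definitions 1–2 and Conditions 1–3 and 5 are satisfied and that $m^{1/2}\kappa_n\max\{1,1/d_k^*\}=o(1)$. Then (5) and (6) hold, and $\sqrt n\|b_k\|=o(1)$. For large $n$, with probability at least $1-\theta_{n,p,q}$ and simultaneously over $a\in\mathcal A$,*

$$\big|t_k-\sqrt n\,a^Tb_k-\sqrt n\,a^TC_{<k}^*\tilde v_k\big|\lesssim m^{1/2}\kappa_n\max\{1,1/d_k^*\}. \tag{8}$$

*In particular, $t_k=o_p(1)$ if $k=1$ or if $a$ is orthogonal to $u_1^*,\dots,u_{k-1}^*$.*

In both its hypothesis and its conclusion, ZZFL Theorem 4 uses the rate

$$\kappa_n^{(k)}=\kappa_n\max\{1,d_k^{*-1},d_k^{*-2}\}+\gamma_nd_k^{*-3}d_{k+1}^*\sum_{i<k}d_i^*,\qquad d_{r+1}^*=0 .$$

This is at least $\kappa_n\max\{1,1/d_k^*\}$, so Theorem 2 applies in every setting covered there.

That theorem omits the term $\sqrt n\,a^TC_{<k}^*\tilde v_k$, which can diverge (Example 2). The term is lost in the proof of ZZFL Lemma 3. There the relation $\tilde C_{<k}v_k=0$, valid at $v_k=\tilde v_k$, is used at $v_k=v_k^*$.

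## 4 Examples

In all three examples,

$$p=q=n,\quad X=\sqrt n\,\Sigma^{1/2},\quad \Sigma_e=I,\quad C^*=2e_1e_1^T+e_2e_2^T,\quad m=1,$$

where the $e_i$ are coordinate vectors. We take $s=18$, $\rho_l=0.9$, $\rho_u=1.1$ and $\delta_1=3/4$. Both $\kappa_n$ and $\kappa_n^{(k)}$ are then of order $(\log n)/\sqrt n$.

**Example 1** (The intrinsic bias). Let $\Sigma=I+\omega(e_1e_2^T+e_2e_1^T)$ with $\omega=1/(\sqrt n\log n)$, and let $\Theta=\Sigma^{-1}$. Conditions 1–5 hold, and (4) gives $b_1=(2\omega/3)e_2$. For $a=e_2$ and any initial estimate satisfying Definition 2, (7) gives

$$t_1=\frac{2}{3\log n}+O_p(\kappa_n),$$

which is not $O_p(\kappa_n)$. The two variants coincide for $k=1$, so this applies to both.

**Example 2** (The deflated layers). Let $\Sigma=\Theta=I$, so that Conditions 1–5 hold. With $\phi=\{(\log n)/n\}^{1/2}$, take $\tilde L=L^*$, $\tilde D=D^*$ and

$$\tilde v_1=e_1\cos\phi-e_2\sin\phi,\qquad \tilde v_2=e_1\sin\phi+e_2\cos\phi .$$

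The two sums in Definition 2 are at most $\sqrt5\,\phi$ and $4$, while $s_0=6$, so the definition is met. For $k=2$, the SOFARI estimator is $\hat u_2=n^{-1}X^TY\tilde v_2$. Hence

$$\sqrt n\,e_1^T(\hat u_2-u_2^*)\sim N(2\sqrt n\sin\phi,\,1),$$

and the mean tends to infinity. The simulations in Table 1 of ZZFL report only coordinates outside the supports of earlier layers, where the extra term in (8) is zero.

**Example 3** (The form of Condition 2). Let $f=(n-2)^{-1/2}(0,0,1,\dots,1)^T$, $\Theta=\operatorname{diag}(4,1,\dots,1)$ and

$$\Sigma=I-\tfrac34e_1e_1^T+e_1f^T+fe_1^T+4ff^T .$$

This matrix is positive definite, $\|I-\Theta\Sigma\|_{\max}\lesssim n^{-1/2}$, and $\omega_{12}=0$. Uniformly over $18$-sparse unit vectors, $\|\Sigma x\|^2=1+x_1^2/16+o(1)$, so $\rho_l<\|\Sigma x\|<\rho_u$ for large $n$. Yet $z_1^*=z_2^*=1$, and the inverse defining $W_1^*$ does not exist.

## 5 Discussions

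The proof uses the noise only through one sparse block of $X^TE$ and the entries of $\Theta X^TE$. We bound both crudely, which suffices to reproduce $\kappa_n$, and sharper bounds are easy to insert.

The entries of $\Theta X^TE/n$ are centered Gaussian variables with variance $O(1/n)$, so their maximum is $O_p(\lambda)$. The same variance bound holds for $x^TX^TEy/n$ with $3s_0$-sparse unit vectors $x,y$. The norm of a block is at most twice the maximum of this form over $1/4$-nets of size at most $9^{3s_0}$ (Vershynin, 2018, Sections 4.2 and 4.4). A union bound over at most $(81pq)^{3s_0}$ forms therefore bounds all blocks with at most $3s_0$ rows and columns by $O_p(s_0^{1/2}\lambda)$.

With these two bounds in Step 3 below, the remainder in (7) becomes

$$O_p\big\{(m^{1/2}+\eta_n^2)\,s_0\eta_n^2\log(pq)/\sqrt n\big\}.$$

This rate is free of $s_{\max}$, and it is no larger in order than the one obtained by sample splitting in ZZFL Theorem 7.

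The problem in Example 2 can be avoided when $d_1^*\lesssim d_k^*$. In that case Condition 5 gives $\sum_{j\ne k}(d_j^{*2}/d_k^*)|\omega_{jk}|=o(n^{-1/2})$, and the proof of Theorem 1 goes through under the other hypotheses of Theorem 2. Thus SOFARI$_s$ has $t_k=o_p(1)$ for every $a\in\mathcal A$ even under weak orthogonality.

We have not revisited the results of ZZFL on singular values or on variance estimation.

---

# Supplementary Material

## A Proofs of Theorems 1 and 2

### A.1 Notation

We measure everything in units of $d=d_k^*$. Put

$$u=u_k^*/d,\qquad v=v_k^*,\qquad F=C_J^*/d,\qquad S=\frac{X^TY}{nd},\qquad G=\frac{X^TE}{nd},$$

$$z=u^T\Sigma u,\qquad A=zI_q-F^T\Sigma F,\qquad K=FA^{-1}.$$

Define $\tilde z,\tilde A,\tilde K$ in the same way from $\tilde u=\tilde u_k/d$, $\tilde v=\tilde v_k$ and $\tilde F=\tilde C_J/d$. Write $\Delta_u=\tilde u-u$ and $\Delta_v=\tilde v-v$. Let $\varepsilon=\gamma_n/d$, which is $o(1)$ by Condition 3.

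Let $\mathcal P$ index the rows in which $U^*$ or $\tilde U$ is nonzero, and let $\mathcal Q$ do the same for $V^*$ and $\tilde V$. In vector equations, $O(\alpha)$ denotes a vector supported on $\mathcal P$ with norm $\lesssim\alpha$.

Each entry of $X^TE/n$ is centered Gaussian with variance at most $\sigma^2/n$, where $\sigma^2=\rho_u\|\Sigma_e\|$. Let $\mathcal E$ be the event on which the bounds of Definition 2 hold and $\|G\|_{\max}\le c_0\sigma\lambda/d$. A union bound gives $P(\mathcal E)\ge1-\theta_{n,p,q}$. All inequalities below are on $\mathcal E$ and for large $n$.

**Lemma 1.** *Under the hypotheses of either theorem, the following hold.*

*(a) The sets $\mathcal P$ and $\mathcal Q$ have at most $3s_0$ elements. Also $\|\Delta_u\|+\|\Delta_v\|\lesssim\varepsilon$, and $\|\tilde C_H-C_H^*\|\lesssim d\varepsilon$ for every index set $H$.*

*(b) The matrices $A$ and $\tilde A$ are invertible, and $K$ and $\tilde K$ vanish outside $\mathcal P\times\mathcal Q$. Also $z^{-1}+\|F\|+\|K\|\lesssim1$ and $|\tilde z-z|+\|\tilde K-K\|\lesssim\varepsilon$.*

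*(c) We have $\sum_{i\le k}\sum_{j>i}|\omega_{ij}|\lesssim\varepsilon$, and consequently $\|F^T\Sigma u\|\lesssim\varepsilon$.*

The lemma is proved in Section B.

### A.2 Proof of Theorem 1

We keep track of $d$ so that the same steps serve for Theorem 2.

**Step 1: Rewriting the estimator.** Since $AV_J^*=d^{-2}V_J^*(z_k^*I-U_J^{*T}\Sigma U_J^*)$, the inverse in (2) exists, and

$$U_J^*(z_k^*I-U_J^{*T}\Sigma U_J^*)^{-1}U_J^{*T}=KF^T.$$

The relation $KA=F$ can be written as

$$zK=(I+KF^T\Sigma)F. \tag{A.1}$$

In particular $Kv=0$, because $Fv=0$. These identities give

$$W_k^*=\Theta+\Theta\Sigma KF^T,\qquad W_k^*M_k^*=-\Theta\Sigma K/d,$$

and likewise with tildes. Therefore (3) becomes

$$\hat u_k/d=\tilde u+\Theta g_u+\Theta\Sigma\tilde K(\tilde F^Tg_u+g_v),\qquad g_u=S\tilde v-\Sigma\tilde u,\quad g_v=S^T\tilde u-\tilde z\tilde v. \tag{A.2}$$

In the same way, with $\xi=K(F^TGv+G^Tu)$ and $\beta=KF^T\Sigma u$,

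$$h_k=\sqrt n\,d\,a^T(\Theta Gv+\Theta\Sigma\xi),\qquad b_k=d\beta .$$

**Step 2: The cancellation.** Under the model,

$$S=\Sigma(uv^T+F)+G. \tag{A.3}$$

Using $F\tilde v=F\Delta_v$, $v^T\tilde v=1-\|\Delta_v\|^2/2$ and $u^T\Sigma\tilde u=\tilde z-\Delta_u^T\Sigma\tilde u$, we obtain the exact formulas

$$\begin{aligned}
g_u&=G\tilde v+\Sigma\big(F\Delta_v-\Delta_u-\tfrac12\|\Delta_v\|^2u\big),\\
g_v&=G^T\tilde u+F^T\Sigma u+F^T\Sigma\Delta_u-\tilde z\Delta_v-(\Delta_u^T\Sigma\tilde u)v .
\end{aligned} \tag{A.4}$$

The vector $\tilde K(\tilde F^Tg_u+g_v)$ involves $\Sigma$ and $G$ only through the blocks $\Sigma_{\mathcal P\mathcal P}$ and $G_{\mathcal P\mathcal Q}$, and $\|\Sigma_{\mathcal P\mathcal P}\|\le\rho_u$ by Condition 2. With $\Sigma$ and $G$ restricted to these blocks, Lemma 1 shows that every summand in (A.4) has norm $\lesssim\mu$, where

$$\mu=\varepsilon+\|G_{\mathcal P\mathcal Q}\|.$$

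Hence replacing $\tilde K,\tilde F,\tilde z,G\tilde v,G^T\tilde u$ by $K,F,z,Gv,G^Tu$ changes that vector by $O(\varepsilon\mu)$. So does dropping the term containing $\|\Delta_v\|^2$. After these changes, the two terms $\pm F^T\Sigma\Delta_u$ cancel, and $K$ annihilates the multiple of $v$. What remains is

$$\begin{aligned}
\tilde K(\tilde F^Tg_u+g_v)&=\xi+\beta+K(F^T\Sigma F-zI)\Delta_v+O(\varepsilon\mu)\\
&=\xi+\beta-F\Delta_v+O(\varepsilon\mu).
\end{aligned}$$

In (A.2), this $-F\Delta_v$ cancels the $F\Delta_v$ in $g_u$. Thus, for some $x=O(\varepsilon\mu)$,

$$\begin{aligned}
(\hat u_k-u_k^*)/d&=(\Theta Gv+\Theta\Sigma\xi)+\beta+R,\\
R&=x+(I-\Theta\Sigma)(\Delta_u-\beta-x)+\Theta G\Delta_v .
\end{aligned} \tag{A.5}$$

Here $\beta=O(\varepsilon)$ by Lemma 1(b) and (c).

**Step 3: The remainder.** Let $a\in\mathcal A$, so that $\|a\|_1\le m^{1/2}$. For $y$ supported on $\mathcal P$, Definition 1 gives

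$$|a^T(I-\Theta\Sigma)y|\le\|a\|_1\|I-\Theta\Sigma\|_{\max}\|y\|_1\lesssim(ms_0)^{1/2}\lambda\|y\|,$$

where $(ms_0)^{1/2}\lambda\le m^{1/2}\kappa_n=o(1)$. Sparsity and the bound on $\|G\|_{\max}$ also give

$$\|G_{\mathcal P\mathcal Q}\|\lesssim s_0\lambda/d,\qquad \|\Theta G\|_{\max}\lesssim s_{\max}^{1/2}\lambda/d,\qquad \|\Delta_v\|_1\lesssim s_0^{1/2}\varepsilon .$$

We apply these bounds to the three terms of $R$ and use $d\varepsilon=\gamma_n=s_0^{1/2}\eta_n^2\lambda$. This yields

$$\begin{aligned}
\sqrt n\,d\,|a^TR|&\lesssim\sqrt n\,\gamma_n\big\{\mu+(ms_0)^{1/2}\lambda+(ms_0s_{\max})^{1/2}\lambda/d\big\}\\
&\lesssim\frac{s_0\eta_n^2\log(pq)}{\sqrt n}\Big\{m^{1/2}+\frac{\eta_n^2+s_0^{1/2}+(ms_{\max})^{1/2}}{d}\Big\}\\
&\lesssim m^{1/2}\kappa_n\max\{1,1/d\}.
\end{aligned}$$

Since $1/d\lesssim1$ under Condition 4, this proves (7).

**Step 4: The two leading terms.** By (A.1), $b_k=z^{-1}(I+KF^T\Sigma)\,dFF^T\Sigma u$. Moreover $dFF^T\Sigma u=\sum_{j\in J}(d_j^{*2}/d)\,\omega_{jk}l_j^*$, which is supported on $\mathcal P$. Hence

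$$\|b_k\|\lesssim\sum_{j\in J}(d_j^{*2}/d)|\omega_{jk}|, \tag{A.6}$$

and the right side is $o(n^{-1/2})$ by Condition 4.

Finally, with the nonrandom vector $w=W_k^{*T}a$,

$$\sqrt n\,h_k=(Xw)^TEv_k^*-(Xu_k^*)^TE(M_k^{*T}w).$$

This is centered Gaussian by Condition 1. The identity $\operatorname{cov}(x_1^TEy_1,x_2^TEy_2)=(x_1^Tx_2)(y_1^T\Sigma_ey_2)$ gives the variance (6). ∎

### A.3 Proof of Theorem 2

Steps 1 and 4 are unchanged, with Condition 5 now bounding (A.6). The only difference is that (A.3) acquires the extra summand $\Sigma F_0$, where $F_0=C_{<k}^*/d$.

Let $\Pi$ be the orthogonal projection onto the span of $l_1^*,\dots,l_{k-1}^*$, so that $F_0=\Pi F_0$. Formula (A.2) is affine in $S$, so the extra summand adds to (A.5) exactly

$$\Theta\Sigma\big\{F_0\tilde v+\tilde K(\Pi\Sigma\tilde F)^T(F_0\tilde v)+(\tilde KF_0^T)(\Pi\Sigma\tilde u)\big\}. \tag{A.7}$$

Each of the four factors in parentheses has norm $\lesssim\varepsilon$:

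- We have $\tilde C_{<k}\tilde v=0$, and $\tilde K\tilde C_{<k}^T=0$ by (A.1) with tildes. So $F_0$ may be replaced by $(C_{<k}^*-\tilde C_{<k})/d$ in $F_0\tilde v$ and $\tilde KF_0^T$, and Lemma 1(a) applies.
- By Lemma 1(c), $\|\Pi\Sigma u\|+\|\Pi\Sigma F\|\le\sum_{i<k}\sum_{j\ge k}|\omega_{ij}|\lesssim\varepsilon$. Passing to $\tilde u$ and $\tilde F$ adds at most $\rho_u(\|\Delta_u\|+\|\tilde F-F\|)\lesssim\varepsilon$.

Thus (A.7) equals $\Theta\Sigma\{F_0\tilde v+O(\varepsilon^2)\}$. Consequently (A.5) holds with $\beta$ replaced by $\beta+F_0\tilde v$, which is still $O(\varepsilon)$. Step 3 then gives (8). ∎

## B Proof of Lemma 1

**(a)** Every $\tilde d_i$ is positive because $\gamma_n=o(d_r^*)$, so $\tilde V$ and $\tilde V\tilde D$ have the same support. Definition 2 then bounds $|\mathcal P|$ and $|\mathcal Q|$ by $s_0+\{1+o(1)\}s_0\le3s_0$. The norm bounds follow from Definition 2 and the identities

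$$(\tilde V-V^*)D^*=(\tilde V\tilde D-V^*D^*)-\tilde V(\tilde D-D^*),$$

$$\tilde C_H-C_H^*=(\tilde U_H-U_H^*)\tilde V_H^T+L_H^*\big[\{(\tilde V-V^*)D^*\}_H\big]^T.$$

**(b)** The norm $\|F\|=\max_{j\in J}d_j^*/d$ is bounded in Theorem 1 and is at most one in Theorem 2. Condition 2 gives $z\in[\rho_l,\rho_u]$ and

$$\rho_lF^TF\preceq F^T\Sigma F\preceq\rho_uF^TF .$$

Ordered eigenvalues are monotone in the order $\preceq$. Hence each eigenvalue of $F^T\Sigma F$ is zero or lies in $(d_j^*/d)^2[\rho_l,\rho_u]$ for some $j\ne k$.

By Condition 3, $(d_j^*/d)^2$ is at most $1-\delta_1$ for $j>k$ and at least $1/(1-\delta_1)$ for $j<k$. Every eigenvalue is therefore at distance at least $\rho_l-(1-\delta_1)\rho_u>0$ from $z$. This gives $\|A^{-1}\|\lesssim1$ and $\|K\|\lesssim1$.

Part (a) and $\|\Sigma_{\mathcal P\mathcal P}\|\le\rho_u$ give $|\tilde z-z|+\|\tilde A-A\|\lesssim\varepsilon=o(1)$. So $\|\tilde A^{-1}\|\lesssim1$, and

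$$\tilde K-K=\{(\tilde F-F)-K(\tilde A-A)\}\tilde A^{-1}$$

has norm $\lesssim\varepsilon$. Finally, $F$ and $\tilde F$ vanish outside $\mathcal P\times\mathcal Q$, while $A$ and $\tilde A$ are block diagonal with respect to $\mathcal Q$ and its complement. Thus $K$ and $\tilde K$ also vanish outside $\mathcal P\times\mathcal Q$.

**(c)** Condition 5 holds in both theorems, and it gives $\sum_{j>i}|\omega_{ij}|\lesssim d_i^*/(d_r^{*2}\sqrt n)$ for $i\le k$. The $d_i^*$ decay geometrically by Condition 3, and $d_1^*/d_r^*\lesssim\eta_n$. Therefore

$$\sum_{i\le k}\sum_{j>i}|\omega_{ij}|\lesssim\frac{d_1^*}{d_r^{*2}\sqrt n}\le\frac{(d_1^*/d_r^*)^2}{d\sqrt n}\lesssim\frac{\eta_n^2}{d\sqrt n}\le\varepsilon .$$

The last claim follows from $\|F^T\Sigma u\|\le\|F\|\sum_{j\ne k}|\omega_{jk}|$. ∎
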